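\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\barU}{\overline{U}}
\newcommand{\barW}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{The sixth power of the inverse margin is enough width for gradient descent on shallow ReLU networks, unless the classes are nearly antipodal}
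\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the neural tangent kernel separates the data with margin $\gamma$, gradient descent on a two-layer ReLU network is known to reach risk $\epsilon$ in $\tO(1/(\gamma^2\epsilon))$ steps. With independent Gaussian initialization, the best known width for this guarantee is still the $\tO(1/\gamma^8)$ of Ji and Telgarsky. This work lowers it to $\tO(1/(\gamma^6\max\{\theta,\gamma^2\}))$, where $\theta$ is the distance from one class to the negation of the other. Width $\tO(1/\gamma^6)$ therefore suffices for nonnegative inputs, and we show that it suffices for all inputs once the hidden units have biases. The iteration and sample complexities depend only on the ordinary Hilbert space margin, which can be much larger than $\gamma$. Two lower bounds accompany the result. For constant $\theta$, the width in our theorem is optimal up to logarithmic factors. For $\theta=0$ and no biases, the exponent $8$ cannot be improved, even on linearly separable data.
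\end{abstract}

\section{Introduction}\label{sec:intro}

A wide network trained by gradient descent stays close to its linearization at initialization, whose behavior is governed by the neural tangent kernel (NTK) \citep{jacot}. For classification, \citet{jt} showed that the required width is only polylogarithmic in the sample size $n$, the inverse target error $1/\epsilon$, and the inverse failure probability $1/\delta$. The one parameter that enters polynomially is the margin $\gamma$ with which the NTK separates the data.

That dependence is $1/\gamma^8$, and later analyses of the same algorithm have kept it \citep{chen,li,lei}. The exponent has a simple source. A hidden unit moves by about $r=1/(\gamma^2\sqrt m)$, where $m$ is the width. This can change an $r$ fraction of the activations on any input, and so perturb its feature vector by $\sqrt r$. Keeping the perturbation below $\gamma$ forces $m\ge1/\gamma^8$.

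\paragraph{Our contributions.}
We show that the units may move by nearly $\gamma$, rather than $\gamma^2$, provided that oppositely labeled inputs are not nearly antipodal. The reason is that activation changes accumulate only when the loss is concentrated on clustered inputs, and in that case the gradient is correspondingly large. The network, initialization and step sizes are those of \citet{jt}. The paper proceeds as follows.
\begin{description}
\item[Section~\ref{sec:erm}] contains the main result, Theorem~\ref{thm:erm}. With $\theta$ the distance from one class to the negation of the other, width $\tO(1/(\gamma^6\max\{\theta,\gamma^2\}))$ suffices. The risk decreases at every step, and reaches $\epsilon$ in $\tO(1/(\gamma_1^2\epsilon))$ steps, where $\gamma_1\ge\gamma$ is the Hilbert space margin. With biases, the width is $\tO(1/\gamma^6)$ for every $\theta$ (Corollary~\ref{cor:bias}).

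\item[Section~\ref{sec:gen}] shows that at the same width, the last iterate has test error $\epsilon$ given $\tO(1/(\gamma_1^2\epsilon))$ samples (Theorem~\ref{thm:gen}).

\item[Section~\ref{sec:lb}] gives the lower bounds. Proposition~\ref{prop:six} matches the width of Theorem~\ref{thm:erm} for constant $\theta$. Proposition~\ref{prop:eight} shows that the theorem of \citet{jt} needs width $\Omega(1/\gamma^8)$ when $\theta=0$. Any improvement of their exponent must therefore involve some further property of the data or the network.

\item[Section~\ref{sec:open}] lists what remains unresolved.
\end{description}

\subsection{Related work}

The closest work is that of \citet{jt}, who adapted to the ReLU a separability assumption of \citet{nitanda}. We reuse their reference matrix $W_0+\lambda\barU$, their squared distance potential, and their bound on the initial outputs. \citet{chen} and \citet{li} extend the analysis to deep networks. \citet{lei} improve the test error of shallow networks to $\tO(1/(\gamma^2n))$. All of these results need width at least of order $1/\gamma^8$; see \citet[Table 1]{li}.

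Smaller widths are known in other models. \citet{munteanu} obtain $O(\ln(n)/\gamma^2)$ by initializing the units in identical pairs with opposite output signs, and choosing the scale so that activations do not change. \citet{telgarsky} gives width $\tO(1/\gamma^2)$ for stochastic gradient descent and gradient flow when both layers are trained, with a different scaling and a margin defined over both layers. \citet{taheri} obtain a fourth power for smooth activations. By Proposition~\ref{prop:eight}, none of these widths can be substituted into the theorem of \citet{jt}. The earlier lower bounds are $\Omega(1/\sqrt\gamma)$ for separability at initialization \citep{jt}, $\Omega(1/\gamma)$ for arbitrary networks, and $\Omega(\ln(n)/\gamma^2)$ for one particular separator \citep{munteanu}.

Several of our tools are standard. Counting the units that can change activation follows \citet{du}, and the power series of the NTK appears in \citet{arora}. The facts about exponentiated distance kernels go back to \citet{schoenberg}. Antipodal inputs are special because the odd part of a bias-free two-layer ReLU network is linear, a point emphasized by \citet{basri}.

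\subsection{Notation}

The training examples are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le n$, with $\|x_i\|=1$. The network is
\[
f(x;W):=\frac1{\sqrt m}\sum_{s=1}^ma_s\sigma(\ip{w_s}{x}),\qquad\sigma(z):=\max\{0,z\},
\]
where $w_s$ is row $s$ of $W$. The initial rows $w_{s,0}\sim\mathcal N(0,I_d)$ and the uniform signs $a_s$ are all independent, and the signs are never updated. Write $f_i(W):=f(x_i;W)$, and let $\nabla f_i(W)$ have rows $a_s\one[\ip{w_s}{x_i}>0]x_i/\sqrt m$. Each $f_i$ is $1$-Lipschitz in the Frobenius norm. With $\ell(z):=\ln(1+e^{-z})$, the empirical risk and the iterates are
\[
\hR(W):=\frac1n\sum_{i=1}^n\ell(y_if_i(W)),\qquad W_{t+1}:=W_t-\eta\nabla\hR(W_t).
\]
The rows of $W_t$ are $w_{s,t}$, and $\cW_r:=\{W:\max_s\|w_s-w_{s,0}\|\le r\}$.

Let $z\sim\mathcal N(0,I_d)$, and let $\cH$ be the Hilbert space of maps $v:\R^d\to\R^d$ with $\|v\|_\cH^2:=\E\|v(z)\|^2<\infty$. The NTK feature of $x_i$, and its nonlinear part, are
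\[
\phi_i(z):=x_i\one[\ip z{x_i}>0],\qquad\psi_i(z):=\tfrac12x_i\sgn\ip z{x_i}.
\]
The standard Gaussian density is $\varphi$, and $\clip(u,b)$ is the projection of $u$ onto $[-b,b]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tO$ hides powers of $\ln(n/(\gamma\epsilon\delta))$.

\section{Empirical risk minimization}\label{sec:erm}

We describe a fixed training set by three numbers.

\begin{assumption}\label{ass:sep}
There are $0<\gamma\le\gamma_1$, $\theta\in[0,1]$, and $\bar v,\hat v\in\cH$ with $\sup_z\|\bar v(z)\|\le1$ and $\|\hat v\|_\cH\le1$, such that for all $i,j$,
\[
y_i\ip{\bar v}{\phi_i}_\cH\ge\gamma,\qquad y_i\ip{\hat v}{\phi_i}_\cH\ge\gamma_1,\qquad\|x_i+x_j\|\ge\theta\ \text{ if }y_i\ne y_j.
\]
\end{assumption}

The first inequality is Assumption 2.1 of \citet{jt}. The other two exclude no training set, since $\hat v=\bar v$, $\gamma_1=\gamma$ and $\theta=0$ are always allowed. Up to logarithmic factors, our analysis lets each unit move by
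\[
\rho:=\min\big\{\gamma,\ \max\{\gamma_1\sqrt\theta,\ \gamma_1^2\}\big\}.
\]

\begin{theorem}\label{thm:erm}
Suppose Assumption~\ref{ass:sep} holds. For $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, define
\[
\lambda:=\frac{\sqrt{2\ln(4n/\delta)}+\ln(4/\epsilon)}{\gamma_1/2},\quad
\Lambda:=\ln\Big(1+\frac{5\lambda^2}\epsilon\Big),\quad
L:=8\ln\frac{16}\rho,\quad
M:=\frac{C\lambda^2\Lambda^3L^8}{\gamma_1^2\rho^2}.
\]
Let $m\ge M$, $\eta\in(0,1]$ and $T:=\lceil4\lambda^2/(\eta\epsilon)\rceil$. With probability at least $1-2\delta$, the risk is nonincreasing on $0\le t\le T$, and
\[
\hR(W_T)\le\frac1T\sum_{t<T}\hR(W_t)\le\epsilon.
\]
On the same event, for all $t\le T$ and all $s$,
\[
\|W_t-W_0\|_F\le4\lambda,\qquad\|w_{s,t}-w_{s,0}\|\le\frac{6\lambda\sqrt\Lambda}{\gamma_1\sqrt m}.
\]
\end{theorem}

The width satisfies
\[
M=\tO\Big(\frac1{\gamma_1^4\rho^2}\Big)\le\tO\Big(\frac1{\gamma^6\max\{\theta,\gamma^2\}}\Big).
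\]
Our logarithmic factors are larger than those of \citet{jt}, but the polynomial factor never is. If all inner products $\ip{x_i}{x_j}$ are nonnegative, as with pixel intensities, we may take $\theta=1$, and then $M=\tO(1/(\gamma_1^4\gamma^2))\le\tO(1/\gamma^6)$.

Giving each unit a trainable Gaussian bias amounts to replacing $x$ by $(x,1)/\sqrt2$. This removes $\theta$ altogether. In the next statement the margins still refer to the original inputs.

\begin{corollary}\label{cor:bias}
Suppose Assumption~\ref{ass:sep} holds, with any $\theta$. Then Theorem~\ref{thm:erm} holds for gradient descent on the inputs $(x_i,1)/\sqrt2$, with $\gamma_1$ replaced by $c\gamma_1$ and $\rho$ by $c\gamma$. In particular, width $\tO(1/\gamma^6)$ suffices.
\end{corollary}

The next two subsections outline the argument. Complete proofs are in Appendix~\ref{app:erm}.

\subsection{Properties at initialization}

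The pointwise bound on $\bar v$ is used only once. It implies that inside a ball of radius $D$, the Hilbert space margin improves to roughly $\gamma/\sqrt D$.

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{ass:sep} holds, $L\ge8\ln(16/\gamma)$, and $0<D\le1/\sqrt L$. Let $I$ be a set of indices containing both labels, and suppose that some $j\in I$ has $\|x_i-x_j\|\le D$ for all $i\in I$. Then there is $v\in\cH$ with
\[
\|v\|_\cH^2\le CD\sqrt L,\qquad y_i\ip v{\psi_i}_\cH\ge\gamma/2\quad\text{for all }i\in I.
\]
\end{lemma}

For nonnegative weights $q\in\R_+^n$, let $G(q):=\|\sum_iq_iy_i\phi_i\|_\cH$. This is the norm of the infinite-width gradient when the loss derivatives are given by $q$. Pairing with $\hat v$ gives
\begin{equation}\label{eq:margin}
G(q)\ge\gamma_1\|q\|_1.
\end{equation}
By gluing the local separators together at every scale, we obtain our key inequality. It compares the weight of the examples on which a unit can change activation with the gradient itself.

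\begin{lemma}\label{lem:slab}
Suppose Assumption~\ref{ass:sep} holds, and let $L$ be as in Theorem~\ref{thm:erm}. For all $q\in\R_+^n$ and $0<r\le\rho$,
\[
\E\Big(\sum_iq_i\one\big[|\ip z{x_i}|\le r\big]\Big)^2\le CL^4\,\frac r\rho\,G(q)^2.
\]
\end{lemma}

Treating the examples one at a time would give $r/\gamma_1^2$ in place of $r/\rho$. At finite width, Lemma~\ref{lem:slab} makes every linearization error a small multiple of the current gradient norm.

\begin{lemma}\label{lem:rel}
In the setting of Lemma~\ref{lem:slab}, let $0<\kappa\le1/10$, $r:=c\kappa^2\rho/L^4$, and $m\ge\ln(4n^2/\delta)/(2\kappa^4\gamma_1^4)$. The following holds with probability at least $1-\delta$. There is $\barU$ with $\|\barU\|_F=1$ and $y_i\ip{\nabla f_i(W_0)}{\barU}\ge\gamma_1/2$ for all $i$. For all $q\in\R_+^n$ and $W,W'\in\cW_r$, the number $g:=\|\sum_iq_iy_i\nabla f_i(W)\|_F$ satisfies
\begin{align}
\tfrac34\gamma_1\|q\|_1&\le g,\label{eq:rel1}\\
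\Big\|\sum_iq_iy_i\big(\nabla f_i(W)-\nabla f_i(W_0)\big)\Big\|_F&\le2\kappa g,\label{eq:rel2}\\
\sum_iq_i\big|f_i(W')-f_i(W)-\ip{\nabla f_i(W)}{W'-W}\big|&\le2\kappa g\|W'-W\|_F.\label{eq:rel3}
\end{align}
\end{lemma}

We also need a known bound on the initial outputs.

\begin{lemma}[{\citealp[Lemma 2.5]{jt}}]\label{lem:init}
If $m\ge25\ln(2n/\delta)$, then $\max_i|f_i(W_0)|\le\sqrt{2\ln(4n/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Convergence analysis of gradient descent}

Set $\barW:=W_0+\lambda\barU$, and abbreviate
\[
R_t:=\hR(W_t),\qquad g_t:=\|\nabla\hR(W_t)\|_F,\qquad D_t:=\|W_t-\barW\|_F.
\]

\begin{lemma}\label{lem:step}
On the events of Lemmas~\ref{lem:rel} and~\ref{lem:init}, if $\eta\le1$ and $W_t,W_{t+1}\in\cW_r$, then
\begin{align}
R_{t+1}&\le R_t-\eta g_t^2/2,\label{eq:descent}\\
D_{t+1}^2+\eta R_t&\le D_t^2+\eta\epsilon/2+4\kappa\eta g_t(D_t+2\lambda).\label{eq:dist}
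\end{align}
\end{lemma}

Inequality \eqref{eq:descent} is the usual descent property, which holds here although the risk is not smooth. Inequality \eqref{eq:dist} is the analogue of \citet[Lemma 2.6]{jt}. The difference is that we never bound the linearization error on an individual example. Theorem~\ref{thm:erm} follows by an induction with three steps.
\begin{enumerate}
\item While $\eta\sum_{\tau<t}R_\tau=O(\lambda^2)$, inequality \eqref{eq:descent} bounds the path length $\eta\sum_{\tau<t}g_\tau$ by $O(\lambda\sqrt\Lambda)$.
\item By \eqref{eq:rel1}, the path length bounds the movement of every unit, so the next iterate lies in $\cW_r$.
\item The path length also bounds the accumulated error in \eqref{eq:dist}. For $\kappa$ of order $1/\sqrt\Lambda$, this restores the hypothesis of the first step.
\end{enumerate}

\section{Generalization}\label{sec:gen}

Now let the examples be drawn independently from a distribution $\mathcal D$, and independently of the initialization.

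\begin{theorem}\label{thm:gen}
Suppose the sample satisfies Assumption~\ref{ass:sep} almost surely, with fixed $\gamma,\gamma_1,\theta$. Let $m,\eta,T$ be as in Theorem~\ref{thm:erm}. With probability at least $1-3\delta$,
\[
\Prob_{(x,y)\sim\mathcal D}\big(yf(x;W_T)\le0\big)\le4\epsilon+C\,\frac{\lambda^2\Lambda\ln^3(en)+\ln(1/\delta)}n.
\]
The same holds for the network with biases, after the substitutions of Corollary~\ref{cor:bias}.
\end{theorem}

Thus $\tO(1/(\gamma_1^2\epsilon))$ samples and steps give test error $\epsilon$. This recovers the rate of \citet{lei} for the misclassification error at the smaller width, and with $\gamma_1$ in place of $\gamma$.

The new input here is Theorem~\ref{thm:erm}. The rest of the proof, in Appendix~\ref{app:gen}, combines the smoothness bound of \citet{sst}, as \citet{jt} suggest, with a Rademacher estimate near initialization. Estimates of that kind are known \citep{daniely,leixie}; we prove the version we need.

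\section{On the required width}\label{sec:lb}

Theorem~\ref{thm:erm} makes a claim about every width $m\ge M$, so a failure at a single width bounds $M$ from below. We give two such failures, with proofs in Appendix~\ref{app:lb}. In both, $K$ is any integer larger than a suitable absolute constant.

\subsection{The non-antipodal case}

The first example consists of three parallel rows of points, with the middle row labeled $-1$. The obstruction does not depend on the training algorithm.

\begin{proposition}\label{prop:six}
Let $0<K^6\gamma_1^2\le\gamma\le K^{-6}\gamma_1$. There is a training set of $n\le1/\gamma$ points in $\R^3$ that satisfies Assumption~\ref{ass:sep} with parameters $(c\gamma,c\gamma_1,1)$ and has the following property. If $m=\lceil K^{-30}\gamma_1^{-4}\gamma^{-2}\rceil$, then with probability at least $0.9$,
\[
\hR(W)>1/16\qquad\text{for every $W$ with }\|W-W_0\|_F\le K/\gamma_1.
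\]
\end{proposition}

Take $\epsilon=1/16$, $\delta=0.1$ and $K=\lceil\ln(1/\gamma)\rceil$. For small $\gamma$, the radius $K/\gamma_1$ exceeds the radius $4\lambda$ of Theorem~\ref{thm:erm}. Hence the width $\tO(1/(\gamma_1^4\gamma^2))$ in that theorem is optimal up to logarithmic factors, throughout the stated range of the two margins. Choosing $\gamma_1=K^6\gamma$ shows that the exponent $6$ is optimal for it.

\subsection{The antipodal case}

The second example shows that the dependence on $\theta$ cannot be dropped.

\begin{proposition}\label{prop:eight}
Fix $K$. For all sufficiently small $\gamma$, there is a linearly separable training set of $n=10K^2+2$ points in $\R^5$ that satisfies Assumption~\ref{ass:sep} with parameters $(\gamma/16,\gamma/16,0)$ and has the following property. If $m=\lceil K^{-10}\gamma^{-8}\rceil$ and $\eta\in(0,1]$, then with probability at least $0.9$,
\[
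\hR(W_t)>\frac1{400K}\qquad\text{for all }t\le\frac{K^2}{20\eta\gamma^2}.
\]
\end{proposition}

For $\epsilon=1/(400K)$ and $\delta=0.1$, both Theorem 2.2 of \citet{jt} and Theorem~\ref{thm:erm} promise risk $\epsilon$ within $O(K\ln^2(K)/(\eta\gamma^2))$ steps. Taking $K$ to be a large constant shows that neither can hold with $M=o(1/\gamma^8)$ when $\theta=0$.

In this example, gradient descent first pushes most units out of a thin slab in order to fit a frequent, nearly antipodal pair. That leaves a rare pair badly misclassified. The units that could undo the damage no longer distinguish this pair from an exactly antipodal one, so the error must be corrected slowly, through the linear part of the network.

\section{Open problems}\label{sec:open}

Our lower bounds cover constant $\theta$ and $\theta=0$, and we do not know the best width in between. Proposition~\ref{prop:six} uses a polylogarithmic gap between the two margins. It leaves open whether, for constant $\theta$, a smaller width suffices for the weaker guarantee of $\tO(1/(\gamma^2\epsilon))$ steps. Neither lower bound excludes success at smaller widths after much longer training. Finally, our proof relies on the descent property \eqref{eq:descent}, and so does not cover stochastic gradient descent.

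\appendix

\section{Omitted proofs from Section~\ref{sec:erm}}\label{app:erm}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $z=\zeta x_j+z'$ with $z'\perp x_j$. Put $\tau:=D\sqrt L\in[D,1]$ and $\varepsilon:=2e^{-L/8}\le\gamma/8$. For $i\in I$, write $x_i=ux_j+\xi$ with $\xi\perp x_j$. Then $u\ge1/2$ and $\|\xi\|\le D$, so the event $A:=\{|\ip{z'}\xi|\ge u\tau\}$ has probability at most $\varepsilon$. It is independent of $\zeta$. Outside $A$, we have $\sgn\ip z{x_i}=\sgn\zeta$ whenever $|\zeta|>\tau$. Consequently, with
\[
v_1:=\bar v\,\one[|\zeta|\le\tau],\qquad b:=\E\big[\bar v(z)\one[\zeta>\tau]\big]+\tfrac12\E[v_1(z)],
\]
we have $\|v_1\|_\cH^2\le\tau$, $\|b\|\le1$, and
\begin{equation}\label{eq:split}
\big|\ip{\bar v}{\phi_i}_\cH-\ip{v_1}{\psi_i}_\cH-\ip b{x_i}\big|\le\varepsilon.
\end{equation}

It remains to represent the linear term by a function of small norm. Write $b=b_0x_j+b'$ with $b'\perp x_j$, so that $\ip b{x_i}=b_0u+\ip{b'}\xi$. Since $|\ip{v_1}{\psi_i}_\cH|\le\tau$, inequality \eqref{eq:split} gives $y_i\ip b{x_i}\ge-\tau$. Hence $y_ib_0\ge-\tau-D$ for all $i\in I$. Both labels occur, so $|b_0|\le2\tau$. Define
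\[
v_2(z):=\frac{\ip{b'}{z'}\one[|\zeta|\le\tau]}{\varphi(\zeta)}\,x_j,\qquad
v_3(z):=\frac{2b_0\sgn(\zeta)\one[|\zeta|>1]}{\Prob(|\zeta|>1)}\,x_j.
\]
Both have squared norm at most $C\tau$. Integrating over $\zeta$, and then using Gaussian integration by parts,
\begin{align*}
\ip{v_2}{\psi_i}_\cH&=\frac u2\,\E\Big[\ip{b'}{z'}\int_{-\tau}^\tau\sgn(u\zeta+\ip{z'}\xi)\,d\zeta\Big]\\
&=\E\big[\ip{b'}{z'}\clip(\ip{z'}\xi,u\tau)\big]=\ip{b'}\xi\,(1-\Prob(A)).
\end{align*}
This is within $\varepsilon$ of $\ip{b'}\xi$. Moreover,
\[
\ip{v_3}{\psi_i}_\cH=b_0u\,\E\big[\sgn(\zeta)\sgn\ip z{x_i}\ \big|\ |\zeta|>1\big]
\]
is within $2\varepsilon$ of $b_0u$. Thus $v:=v_1+v_2+v_3$, which does not depend on $i$, satisfies $y_i\ip v{\psi_i}_\cH\ge\gamma-4\varepsilon\ge\gamma/2$.
\end{proof}

To prove Lemma~\ref{lem:slab}, we compare several kernels. Let $u_{ij}:=\ip{x_i}{x_j}$ and $\Delta_{ij}:=(1-u_{ij}^2)^{1/2}$, and define $n\times n$ matrices by
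\[
H_{ij}:=\ip{\phi_i}{\phi_j}_\cH,\qquad\Psi_{ij}:=\ip{\psi_i}{\psi_j}_\cH,\qquad B_{ij}:=1-\Delta_{ij},\qquad E^{(a)}_{ij}:=e^{-a\Delta_{ij}}.
\]

\begin{lemma}\label{lem:kernels}
We have $0\preceq B\preceq2\pi\Psi\preceq2B$ and $\Psi\preceq H$. For every $a>0$, we have $0\preceq E^{(a)}\preceq e^{-a}\one\one^\top+aB$.
\end{lemma}
\begin{proof}
By the Schur product theorem, a power series with nonnegative coefficients preserves positive semidefiniteness when applied entrywise. The identity $\E[\sgn\ip z{x_i}\sgn\ip z{x_j}]=\frac2\pi\arcsin u_{ij}$ gives $2\pi\Psi_{ij}=u_{ij}\arcsin u_{ij}$ and $H_{ij}=\Psi_{ij}+u_{ij}/4$. The first claims now follow from
\[
u\arcsin u=\sum_{k\ge0}\binom{2k}k\frac{u^{2k+2}}{4^k(2k+1)},\qquad
1-\sqrt{1-u^2}=\sum_{k\ge0}\binom{2k}k\frac{u^{2k+2}}{4^k(2k+2)}.
\]
The series in $s$ of $e^{-a\sqrt{1-s}}=e^{-a}e^{a(1-\sqrt{1-s})}$ has nonnegative coefficients. So does that of $e^{-a}+a(1-\sqrt{1-s})-e^{-a\sqrt{1-s}}$, because this function vanishes at $s=0$ and has derivative $\frac a2\int_0^ae^{-t\sqrt{1-s}}\,dt$. Substitute $s=u_{ij}^2$.
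\end{proof}

We will use the following \emph{transfer principle}. Suppose the Gram matrix of vectors $(b_i)$ is at most $A$ times that of vectors $(b_i')$ in the semidefinite order. Then for each $v$ there is $v'$ with $\|v'\|^2\le A\|v\|^2$ and $\ip{v'}{b_i'}=\ip v{b_i}$ for all $i$. Indeed, $b_i'\mapsto b_i$ extends to a linear map of norm at most $\sqrt A$, and we apply its adjoint to $v$.

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Write $G:=G(q)$ and $N(t):=\sum_{i,j}q_iq_j\one[\Delta_{ij}\le t]$. We will show that
\begin{equation}\label{eq:pairs}
N(t)\le CL^3tG^2/\rho^2\qquad\text{for }\rho\le t\le1.
\end{equation}
To see that this suffices, let $P_{ij}:=\Prob(|\ip z{x_i}|\le r,\ |\ip z{x_j}|\le r)$. If $\Delta_{ij}>0$, the two Gaussians have joint density at most $1/(2\pi\Delta_{ij})$. Hence $P_{ij}\le\min\{r,r^2/\Delta_{ij}\}\le r\rho/\max\{\rho,\Delta_{ij}\}$. By \eqref{eq:margin}, \eqref{eq:pairs} and $\rho\le\gamma_1$,
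\[
q^\top Pq\le r\rho\Big(\|q\|_1^2+\int_\rho^1\frac{N(t)}{t^2}\,dt\Big)\le CL^4\frac r\rho G^2,
\]
which is the assertion of the lemma.

Suppose first that $t>\theta/(4L^{3/2})$. By the definition of $\rho$, either $\rho^2\le\gamma_1^2\theta$ or $\rho^2\le\gamma_1^2\rho$. In both cases $\rho^2\le4L^{3/2}t\gamma_1^2$, and \eqref{eq:pairs} follows from $N(t)\le\|q\|_1^2\le G^2/\gamma_1^2$.

From now on let $\rho\le t\le\theta/(4L^{3/2})$ and $D:=Lt$. Then $D\ge\rho$, $4D\le\theta$ and $2D\sqrt L\le1$. Let $(\beta_i)$, $(\chi_i)$ and $(\omega_i)$ be unit vectors with Gram matrices $B$, $E^{(1/D)}$ and $E^{(1/t)}$, respectively. Let $I_j:=\{i:\Delta_{ij}\le D\}$.

\emph{Step 1: separating $I_j$ with the kernel $B$.} Suppose $I_j$ contains both labels. Each of its points is within $\sqrt2D$ of $x_j$ or of $-x_j$. If $x_i$ is of the first kind and $x_k$ of the second, then $\|x_i+x_k\|\le2\sqrt2D<\theta$, so $y_i=y_k$. A point of the second kind would therefore force all labels in $I_j$ to agree. Hence $\|x_i-x_j\|\le2D$ for all $i\in I_j$. Lemma~\ref{lem:local}, the bound $\Psi\preceq\pi B$, and the transfer principle give $v$ with
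\begin{equation}\label{eq:localB}
\|v\|^2\le CD\sqrt L,\qquad y_i\ip v{\beta_i}\ge\rho/2\quad\text{for }i\in I_j.
\end{equation}

\emph{Step 2: separating $I_j$ with the kernel $E^{(1/D)}$.} We claim that for every $j$ there is $V_j$ with
\begin{equation}\label{eq:localE}
\|V_j\|\le1,\qquad y_i\ip{V_j}{\chi_i}\ge\mu:=\frac{c\rho}{D\sqrt L}\quad\text{for }i\in I_j.
\end{equation}
We may assume $\mu\le1/e$. If $I_j$ has a single label, take $V_j=y_j\chi_j$. Otherwise take $v$ from \eqref{eq:localB}. Choosing $k\in I_j$ with $y_k\ne y_j$ shows that
\[
|\ip v{\beta_j}|\le|\ip v{\beta_j-\beta_k}|\le\sqrt{2D}\,\|v\|.
\]
For all $i,k$ we have $\ip{\beta_i-\beta_j}{\beta_k-\beta_j}=\Delta_{ij}+\Delta_{kj}-\Delta_{ik}$, and so
\[
E^{(1/D)}_{ik}=e^{-\Delta_{ij}/D}\,e^{-\Delta_{kj}/D}\exp\big(\ip{\beta_i-\beta_j}{\beta_k-\beta_j}/D\big).
\]
Keeping two terms of the exponential series shows that $E^{(1/D)}$ dominates the Gram matrix of the vectors $b_i:=e^{-\Delta_{ij}/D}\big(1,(\beta_i-\beta_j)/\sqrt D\big)$. The vector $(\ip v{\beta_j},\sqrt Dv)$ has squared norm at most $3D\|v\|^2\le CD^2L$. Its inner product with $b_i$ is $e^{-\Delta_{ij}/D}\ip v{\beta_i}$. Transferring and normalizing it proves \eqref{eq:localE}.

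\emph{Step 3: gluing.} Define
\[
S:=q^\top E^{(1/t)}q,\qquad X:=\sum_iq_iy_i\,\chi_i\otimes\omega_i,\qquad Y:=\sum_jq_j\,V_j\otimes\omega_j.
\]
The entries of $E^{(1/t)}$ are nonnegative, so $\|Y\|^2\le S$. Note that $e^{-L}\|q\|_1^2\le\rho^2\|q\|_1^2\le G^2$. The vectors $\chi_i\otimes\omega_i$ have Gram matrix $E^{(a)}$ with $a=1/D+1/t\in[L,2/t]$. Thus Lemma~\ref{lem:kernels} gives
\[
\|X\|^2\le e^{-L}\|q\|_1^2+4\pi G^2/t\le CG^2/t.
\]
For $i\notin I_j$ we have $E^{(1/t)}_{ij}\le e^{-L}$ and $y_i\ip{V_j}{\chi_i}\ge\mu-2$. Together with \eqref{eq:localE}, this gives
\[
\ip XY=\sum_{i,j}q_iq_j\,y_i\ip{V_j}{\chi_i}E^{(1/t)}_{ij}\ge\mu S-2G^2.
\]
By the Cauchy--Schwarz inequality, $\mu S\le2G^2+CG\sqrt{S/t}$. Therefore $S\le CG^2/(\mu^2t)\le CL^3tG^2/\rho^2$. Since $N(t)\le eS$, this proves \eqref{eq:pairs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
Let $\iota_{si}:=\one[|\ip{w_{s,0}}{x_i}|\le r]$. Define $\widehat P_{ij}:=\frac1m\sum_s\iota_{si}\iota_{sj}$ and $\widehat H_{ij}:=\ip{\nabla f_i(W_0)}{\nabla f_j(W_0)}$. Their means are $P_{ij}$ and $H_{ij}$, and each is an average of $m$ independent variables lying in an interval of length at most $1$. By Hoeffding's inequality, with probability at least $1-\delta$, all $2n^2$ entries are within $\kappa^2\gamma_1^2$ of their means.

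Fix any $q\in\R_+^n$ and put $p_s:=\sum_iq_i\iota_{si}/\sqrt m$. By \eqref{eq:margin}, Lemma~\ref{lem:slab}, and the choice of $r$,
\begin{equation}\label{eq:emp}
\|p\|^2=q^\top\widehat Pq\le2\kappa^2G(q)^2,\qquad
\Big\|\sum_iq_iy_i\nabla f_i(W_0)\Big\|_F^2\ge(1-\kappa^2)G(q)^2.
\end{equation}
In particular, the point of least norm in the convex hull of $\{y_i\nabla f_i(W_0)\}_i$ has norm at least $\gamma_1/2$. Normalizing it gives $\barU$.

If $\iota_{si}=0$, the activation of unit $s$ on $x_i$ is constant over $\cW_r$. Hence row $s$ of the matrix in \eqref{eq:rel2} has norm at most $p_s$. Likewise, unit $s$ contributes at most $p_s\|w_s'-w_s\|$ to the left side of \eqref{eq:rel3}. The two left sides are thus at most $\|p\|$ and $\|p\|\|W'-W\|_F$. The first of these bounds and \eqref{eq:emp} give
\[
g\ge\big(\sqrt{1-\kappa^2}-\sqrt2\kappa\big)G(q)\ge\tfrac34G(q).
\]
This yields \eqref{eq:rel1}. It also yields $\|p\|\le2\kappa g$, which proves \eqref{eq:rel2} and \eqref{eq:rel3}.
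\end{proof}

Below we use the weights $q_{t,i}:=-\ell'(y_if_i(W_t))/n$. They satisfy $\nabla\hR(W_t)=-\sum_iq_{t,i}y_i\nabla f_i(W_t)$ and $g_t\le\|q_t\|_1\le\min\{1,R_t\}$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $\ell''\le1/4$ and $|f_i(W_{t+1})-f_i(W_t)|\le\eta g_t$, so
\begin{equation}\label{eq:smooth}
R_{t+1}\le R_t-\sum_iq_{t,i}y_i\big(f_i(W_{t+1})-f_i(W_t)\big)+\eta^2g_t^2/8.
\end{equation}
By \eqref{eq:rel3}, the sum is at least $(1-2\kappa)\eta g_t^2$. This proves \eqref{eq:descent}.

Next, Lemma~\ref{lem:init} and the choice of $\lambda$ give $y_if_i(W_0)+\lambda y_i\ip{\nabla f_i(W_0)}{\barU}\ge\ln(4/\epsilon)$. Using \eqref{eq:rel3} with $W'=W_0$, and \eqref{eq:rel2},
\begin{align*}
\ip{\nabla\hR(W_t)}{W_t-\barW}
&=\sum_iq_{t,i}y_i\ip{\nabla f_i(W_t)}{W_0-W_t+\lambda\barU}\\
&\ge\sum_iq_{t,i}\big(\ln(4/\epsilon)-y_if_i(W_t)\big)-2\kappa g_t\big(\|W_t-W_0\|_F+\lambda\big)\\
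&\ge R_t-\epsilon/4-2\kappa g_t(D_t+2\lambda).
\end{align*}
The last line uses the convexity of $\ell$ and $\ell(\ln(4/\epsilon))\le\epsilon/4$. Expanding $D_{t+1}^2$ and using $\eta^2g_t^2\le\eta R_t$ proves \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $\kappa:=1/(80\sqrt\Lambda)$. If the constant in $M$ is large enough, then $m$ meets the conditions of Lemmas~\ref{lem:rel} and~\ref{lem:init}, and $r_0:=6\lambda\sqrt\Lambda/(\gamma_1\sqrt m)$ is at most $r$. We work on the events of these two lemmas. Note that $\lambda\ge2$, $R_0\le\lambda^2/2$, and $\eta T\epsilon\le5\lambda^2$. We prove by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
W_t\in\cW_{r_0},\qquad D_t^2+\eta\sum_{\tau<t}R_\tau\le2\lambda^2+\eta t\epsilon/2.
\end{equation}
The right side is at most $9\lambda^2/2$, so \eqref{eq:ind} implies $D_t\le3\lambda$.

The case $t=0$ is clear. Suppose \eqref{eq:ind} holds up to some $t<T$, and let $b_\tau:=1+\eta(\tau+1)$. By \eqref{eq:descent} and summation by parts,
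\[
\sum_{\tau<t}\eta b_\tau g_\tau^2\le2\sum_{\tau<t}b_\tau(R_\tau-R_{\tau+1})\le2R_0+2\eta\sum_{\tau<t}R_\tau\le10\lambda^2.
\]
Also $\sum_{\tau<t}\eta/b_\tau\le\ln(1+\eta t)\le\Lambda$. The Cauchy--Schwarz inequality and $\eta g_t\le1$ give
\[
\eta\sum_{\tau\le t}g_\tau\le\lambda\sqrt{10\Lambda}+1\le4\lambda\sqrt\Lambda.
\]
Applying \eqref{eq:rel1} at $W_0,\dots,W_t$, we obtain for every $s$
\[
\|w_{s,t+1}-w_{s,0}\|\le\frac\eta{\sqrt m}\sum_{\tau\le t}\|q_\tau\|_1\le\frac{16\lambda\sqrt\Lambda}{3\gamma_1\sqrt m}\le r_0.
\]
We may therefore sum \eqref{eq:dist} over $\tau\le t$:
\[
D_{t+1}^2+\eta\sum_{\tau\le t}R_\tau\le\lambda^2+\eta(t+1)\epsilon/2+20\kappa\lambda\cdot4\lambda\sqrt\Lambda=2\lambda^2+\eta(t+1)\epsilon/2.
\]
This completes the induction.

At $t=T$, inequality \eqref{eq:ind} bounds the average risk by $2\lambda^2/(\eta T)+\epsilon/2\le\epsilon$. Monotonicity follows from \eqref{eq:descent}, and $\|W_t-W_0\|_F\le D_t+\lambda\le4\lambda$.
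\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Mark quantities for the inputs $(x_i,1)/\sqrt2$ with a prime, so that $u'_{ij}=(1+u_{ij})/2$. Expand $B'_{ij}$ as a power series in $u_{ij}$. Its coefficients are nonnegative. By Stirling's formula, the coefficient of degree $l\ge1$ is at least
\[
c\sum_{l\le k\le l+\sqrt l}k^{-3/2}\,4^{-k}\binom{2k}l\ge c\,l^{-3/2}.
\]
The series of $H_{ij}$ has no constant term, and its coefficient of degree $l$ is at most $Cl^{-3/2}$. Therefore
\[
\Psi\preceq H\preceq CB'\preceq2\pi CH'.
\]
The proofs above use $\hat v$ only through \eqref{eq:margin}, and $\bar v$ only through \eqref{eq:localB}. We check both for the new inputs, with $\gamma_1'=c\gamma_1$, $\rho'=c\gamma$ and $\theta'=1$. The first follows from $H\preceq CH'$. For the second, note that
\[
(\Delta'_{ij})^2=(1-u_{ij})(3+u_{ij})/4\ge\|x_i-x_j\|^2/4.
\]
Thus $\Delta'_{ij}\le D$ implies $\|x_i-x_j\|\le2D$. Apply Lemma~\ref{lem:local} to the original inputs, and transfer the resulting separator using $\Psi\preceq CB'$.
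\end{proof}

\section{Omitted proofs from Section~\ref{sec:gen}}\label{app:gen}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. For a class $\mathcal F$ of functions on the unit sphere, let
\[
\mathfrak R_n(\mathcal F):=\sup_{x_1,\dots,x_n}\E\sup_{h\in\mathcal F}\frac1n\Big|\sum_i\varepsilon_ih(x_i)\Big|.
\]
We use the following consequences of two published theorems.

\begin{lemma}[{\citealp[Theorem 1]{sst}}]\label{lem:sst}
Consider a loss with values in $[0,1]$ whose derivative in the prediction is $1$-Lipschitz, on an arbitrary label space. With probability at least $1-\delta$, the population loss of every $h\in\mathcal F$ is at most twice its empirical loss plus $C\big(\mathfrak R_n(\mathcal F)^2\ln^3(en)+\ln(1/\delta)/n\big)$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4.12]{lt}}]\label{lem:lt}
If $A\subset\R^n$ is bounded, and each $F_i$ is $1$-Lipschitz with $F_i(0)=0$, then
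$\E\sup_{b\in A}|\sum_i\varepsilon_iF_i(b_i)|^2\le4\,\E\sup_{b\in A}|\sum_i\varepsilon_ib_i|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Condition on the initialization. Let $\mathcal F$ consist of the functions $f(\cdot\,;W)-f(\cdot\,;W_0)$, where $W$ obeys the two distance bounds of Theorem~\ref{thm:erm}. Let $\varrho_k:=2^k\lambda/\sqrt m$ for $0\le k\le k_0:=\lceil\log_2(6\sqrt\Lambda/\gamma_1)\rceil$, and note that $k_0+1\le C\Lambda$. Given unit vectors $x_1,\dots,x_n$, put
\[
Z_{s,k}:=\frac1{\varrho_k}\sup_{\|v\|\le\varrho_k}\Big|\sum_i\varepsilon_i\big(\sigma(\ip{w_{s,0}+v}{x_i})-\sigma(\ip{w_{s,0}}{x_i})\big)\Big|.
\]
Lemma~\ref{lem:lt} gives $\E Z_{s,k}^2\le4\,\E\|\sum_i\varepsilon_ix_i\|^2=4n$.

For $h\in\mathcal F$ with weights $W$, let $k(s)$ be the least $k$ with $\varrho_k\ge\|w_s-w_{s,0}\|$. Then $\varrho_{k(s)}\le2\|w_s-w_{s,0}\|+\lambda/\sqrt m$, so $\sum_s\varrho_{k(s)}^2\le(9\lambda)^2$. Hence
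\[
\Big|\sum_i\varepsilon_ih(x_i)\Big|\le\frac1{\sqrt m}\sum_s\varrho_{k(s)}Z_{s,k(s)}\le9\lambda\Big(\frac1m\sum_{s,k}Z_{s,k}^2\Big)^{1/2},
\]
and therefore $\mathfrak R_n(\mathcal F)^2\le C\lambda^2\Lambda/n$.

Apply Lemma~\ref{lem:sst} with the label $(y,f(x;W_0))$ and the loss $-\ell'\big(y(h(x)+f(x;W_0))\big)$. This loss is at most the logistic loss, and it is at least $1/2$ on a misclassified example. On the event of Theorem~\ref{thm:erm}, the iterate $W_T$ gives a member of $\mathcal F$ with empirical loss at most $\epsilon$. A union bound proves the claim. With biases, use Corollary~\ref{cor:bias} in place of Theorem~\ref{thm:erm}.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lb}}\label{app:lb}

In this appendix an input is specified by a vector $\hat x$ with $1\le\|\hat x\|\le2$, and the training input is $\hat x/\|\hat x\|$. The standard basis vectors are $e_1,e_2,\dots$. For a generic hidden unit, $a$ is its sign, $z$ its initial weight and $w$ its current weight. Subscripts on $z$ and $w$ now denote coordinates.

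\begin{proof}[Proof of Proposition~\ref{prop:six}]
Set $h:=K^2\gamma$, $N:=\lfloor K^4\gamma/\gamma_1^2\rfloor$, $l:=N\gamma$ and $R:=K/\gamma_1$. Then, with $\asymp$ denoting equality up to absolute constants,
\[
K^8h\le l\le K^{-8},\qquad h^2/l\asymp\gamma_1^2,\qquad R\asymp K\sqrt l/h,\qquad\sqrt m\asymp K^{-13}l/h^3.
\]
The inputs are $\hat x_{jk}:=(1,j\gamma,kh)$ for integers $|j|\le N$ and $|k|\le1$. The label $y_{jk}$ is $-1$ if $k=0$, and $+1$ otherwise. Thus $n\le9N\le1/\gamma$. Every normalized input has first coordinate at least $1/\sqrt3$, so we may take $\theta=1$.

\emph{The Hilbert space margin.} The event
\[
A:=\{-2h/3\le z_1\le-h/3,\ \ |z_2|<h/(3l),\ \ |z_3|\ge1\}
\]
has probability $\alpha\asymp h^2/l$. On $A$, we have $\ip z{\hat x_{jk}}>0$ exactly when $kz_3>0$. So $v:=(\one_A-\alpha/2)e_1$ satisfies
\[
\E\big[\ip{v(z)}{\hat x_{jk}}\one[\ip z{\hat x_{jk}}>0]\big]=y_{jk}\alpha/4,\qquad\|v\|_\cH^2\le\alpha.
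\]
Normalizing gives margin $c\sqrt\alpha\ge c\gamma_1$.

\emph{The bounded separator.} Call $(z_2,z_3)$ good if $z_2\in[1,2]$, $z_3\in[0,z_2]$, and the fractional part of $K^2z_3/z_2$ lies in $[1/4,1/3]$. This has probability at least $c$. The input $\hat x_{jk}$ is active when $z_1$ exceeds the threshold $-\gamma z_2(j+kK^2z_3/z_2)$. For a good pair, these thresholds lie in $[-1,1]$ and are at least $\gamma/4$ apart.

For each good pair, place an interval of $z_1$-values immediately to each side of each threshold. Choose the intervals disjoint and of equal Gaussian mass $c\gamma$. Let $\bar v$ equal $y_{jk}e_1$ on the right interval, $-y_{jk}e_1$ on the left interval, and $0$ everywhere else. For a given input, the two intervals at any other threshold either cancel or are both inactive. Its own threshold contributes $y_{jk}c\gamma$. So $\bar v$ has margin at least $c\gamma$.

\emph{A consequence of small risk.} Let $\omega(t):=(1-|t|)_+$ and
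\[
\cT(W):=\frac1N\sum_j\omega(j/N)\big(f(\hat x_{j,1};W)+f(\hat x_{j,-1};W)-2f(\hat x_{j,0};W)\big).
\]
This equals $\sum_ib_iy_if_i(W)$ for weights with $0\le b_i\le32/n$ and $\sum_ib_i\ge4$. Since $t\ge2\ln2-2\ell(t)$ for all real $t$, we get $\cT(W)\ge8\ln2-64\hR(W)$. It therefore suffices to show that $\cT(W)\le1$ whenever $\|W-W_0\|_F\le R$.

We have $\cT(W)=m^{-1/2}\sum_{\text{units}}aF(w)$, where
\[
F(w):=\frac1N\sum_j\omega(j/N)\big(h|w_3|-|w_1+lw_2j/N|\big)_+\in[0,h|w_3|].
\]
In particular, $\E\cT(W_0)^2\le h^2$. We bound $m^{-1/2}\sum_{\text{units}}|F(w)-F(z)|$ by splitting the units into three groups. Put $\zeta:=1+|z_3|$ and $\nu:=l|z_2|/(h\zeta)$.

\emph{Group 1: $\|w-z\|>K^8h\zeta$.} Here
\[
|F(w)-F(z)|\le h\zeta+h\|w-z\|\le\|w-z\|^2/(K^{16}h)+h\|w-z\|.
\]
The group contributes at most $R^2/(K^{16}h\sqrt m)+hR\le C/K$.

Every other unit stays in the ball of radius $K^8h\zeta$ about $z$. On this ball, $|w_3|\le2\zeta$ and $l|w_2-z_2|\le h\zeta$. Hence $F$ vanishes on the ball unless the event $\mathcal E:=\{|z_1|\le(\nu+4K^8)h\zeta\}$ holds. We have $\Prob(\mathcal E)\le C(l+K^8h)\le Cl$. Given $z_3$, the density of $\nu$ is at most $h\zeta/l$. So for every $\Phi\ge0$,
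\begin{equation}\label{eq:cap}
\E[\zeta\,\Phi(\nu)\one_{\mathcal E}]\le C\frac{h^2}l\int_0^\infty\Phi(\nu)(\nu+K^8)\,d\nu.
\end{equation}

\emph{Group 2: remaining units with $\nu\le K^4$.} These contribute at most $m^{-1/2}\sum_{\text{units}}2h\zeta\one_{\mathcal E}\one[\nu\le K^4]$. By \eqref{eq:cap}, the mean of this quantity is at most $C\sqrt mK^{12}h^3/l\le C/K$.

\emph{Group 3: remaining units with $\nu>K^4$.} At almost every point of the ball, $\partial_1F$ is a Riemann sum of $\omega\chi$ with mesh $1/N$. Here $\chi$ equals $1$ and $-1$ on two adjacent intervals of common length $h|w_3|/(l|w_2|)\le4/\nu$, and vanishes elsewhere. Since $\omega$ is Lipschitz, $|\int\omega\chi|\le C/\nu^2$. Since $\omega\chi$ has total variation at most $C$, the Riemann sum differs from the integral by at most $C/N$. The same reasoning applies to $\partial_2F$, with $lt\omega(t)$ in place of $\omega(t)$. Also $|\partial_3F|\le h$. Thus $F$ is Lipschitz on the ball with constant
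\[
\Gamma:=C(\nu^{-2}+N^{-1}+h)\one_{\mathcal E}\one[\nu>K^4].
\]
By \eqref{eq:cap},
\[
\E\Gamma^2\le C\big(K^{-4}h^2/l+l/N^2+lh^2\big)\le CK^{-4}h^2/l.
\]
The group contributes at most $R(m^{-1}\sum_{\text{units}}\Gamma^2)^{1/2}$, whose mean is at most $C/K$.

None of these bounds depends on $W$. By Markov's inequality, with probability at least $0.9$ we have $\cT(W)\le C/K\le1$ for all $W$ with $\|W-W_0\|_F\le R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eight}]
We fix $K$ and let $\gamma\to0$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $K$, but are uniform over $\eta$, the time, and the units. Put
\[
p:=K^3\gamma^2,\qquad t_1:=\lceil1/(\eta\gamma^2)\rceil,\qquad T:=\lfloor K^2/(20\eta\gamma^2)\rfloor.
\]
Then $p^2\sqrt m\to K$ and $1/(p\sqrt m)=(1+o(1))K^2\gamma^2$. For each label $y\in\{\pm1\}$, the inputs with that label are
\[
\begin{array}{ll}
\mathsf A:\ \ ye_1+2pe_2,\qquad&\mathsf B:\ \ y\big(-e_1/(4K)+\gamma e_3\pm e_4\big),\\[2pt]
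\mathsf C:\ \ ye_1-pe_2,&\mathsf D:\ \ y\big(-e_1+\gamma e_3\pm e_5\big).
\end{array}
\]
The two points of $\mathsf C$ appear once each, and the other ten points appear $K^2$ times each. The unit vector along $e_3+\gamma e_1/2$ separates the normalized inputs with margin at least $\gamma/8$. Taking $\bar v$ constantly equal to it gives NTK margin $\gamma/16$.

Index the twelve distinct points by $i$, and let $n_i$ be their multiplicities. At a given time, let $q_i:=-n_i\ell'(y_if_i(W_t))/(n\|\hat x_i\|)$. Each unit then moves by
\[
\frac{\eta a}{\sqrt m}V(w),\qquad\text{where}\quad V(w):=\sum_iq_iy_i\hat x_i\one[\ip w{\hat x_i}>0],
\]
and $g_t^2=\frac1m\sum_{\text{units}}\|V(w)\|^2$. For a group $\mathsf X$, let $q_{\mathsf X}$ be its total weight, and let $\Sigma_{\mathsf X}$ be the sum of $y_if(\hat x_i;W_t)$ over its distinct points. Superscripts $\pm$ select a label. Note that $q_{\mathsf C}\le1/(5K^2)$. Up to time $T$, every unit moves by at most $\beta:=K^2/(\gamma^2\sqrt m)=O(\gamma^2)$, and $|w_2-z_2|\le2p\beta=O(\gamma^4)$.

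Let $u:=m^{-1/2}\sum_{\text{units}}aw$. With probability at least $0.95$, both $R_0$ and the initial value of $u_3$ are $O(1)$. We also use finitely many estimates on counts and sums over the initial weights. Each holds with probability $1-o(1)$ by Chebyshev's or Markov's inequality. We work on the intersection of these events.

\emph{Step 1: the gradient is usually small.} Only an $O(\gamma^2)$ fraction of the units have $|\ip z{x_i}|\le\beta$ for some $i$, and no other unit changes activation. The linearization error of each $f_i$ in one step is therefore $O(\eta\gamma^2)$. Inequality \eqref{eq:smooth}, which holds at any width, gives $R_{t+1}\le R_t-\frac78\eta g_t^2+O(\eta\gamma^2)$. So $\eta\sum_{t<T}g_t^2=O(1)$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\gamma^2\eta\sum_{t<T}g_t=O(\gamma).
\end{equation}

\emph{Step 2: the weights $q_i$ are balanced.} As $\gamma\to0$, the hyperplanes $\hat x_i^\perp$ converge to five distinct hyperplanes. Fix a compact ball inside each open cell of this arrangement. A fraction of the units that is bounded below starts in each ball. For small $\gamma$, these units have the activation pattern of their cell up to time $T$. Hence the value of $V$ for the pattern of any cell is $O(g_t)$.

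Subtract the values of $V$ for two cells separated by a single hyperplane. This shows that the two points of each antipodal pair in $\mathsf B$ or $\mathsf D$ have equal weights up to $O(g_t)$, and that
\begin{equation}\label{eq:bal1}
q_{\mathsf A}^++q_{\mathsf C}^+=q_{\mathsf A}^-+q_{\mathsf C}^-+O(g_t).
\end{equation}
Adding the values for two opposite cells gives $\sum_iq_iy_i\hat x_i=O(g_t)$. From coordinates $4$ and $5$, all four weights in $\mathsf B$ agree up to $O(g_t)$, and so do all four in $\mathsf D$. From coordinate $1$,
\begin{equation}\label{eq:bal2}
q_{\mathsf A}+q_{\mathsf C}=q_{\mathsf B}/(4K)+q_{\mathsf D}+O(g_t).
\end{equation}

\emph{Step 3: the motion of a unit.} For each unit let $\xi:=a\sgn(z_2)w_1/p$, and write $\xi_t$ for its value at time $t$. Define
\[
J_k:=\frac p{\sqrt m}\sum_{\text{units}}\clip(\xi,k|z_2|),\qquad k=1,2.
\]
Using $\sigma(b)=(b+|b|)/2$ and $|w_2-z_2|=O(\gamma^4)$, we find
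\begin{equation}\label{eq:sums}
\begin{aligned}
\Sigma_{\mathsf A}&=u_1+J_2+o(1),&\qquad\Sigma_{\mathsf B}&=2\big(\gamma u_3-u_1/(4K)\big),\\
\Sigma_{\mathsf C}&=u_1-J_1+o(1),&\Sigma_{\mathsf D}&=2(\gamma u_3-u_1).
\end{aligned}
\end{equation}
Initially $J_k=o(1)$, since it has mean zero and variance $O(p^2)$.

Only units with $|\xi_0|\le2|z_2|+\beta/p$ can change $J_k$, and they form an $O(\gamma^2)$ fraction. Among them, discard those with $|z_2|\le\sqrt\gamma$, those with $|\xi_0|$ within $\sqrt\gamma$ of $|z_2|$ or $2|z_2|$, and those with $|\ip z{x_i}|\le\beta$ for some point of $\mathsf B$ or $\mathsf D$. The discarded fraction is $o(\gamma^2)$. Since $|\xi_t-\xi_0|\le\beta/p=O(1)$ and $p\sqrt m=O(\gamma^{-2})$, the discarded units change $J_k$ by $o(1)$.

A remaining unit keeps the sign of $w_2$, and is active on exactly one point of each antipodal pair in $\mathsf B$ and $\mathsf D$. By Step 2, the first coordinate of $V(w)$ equals the weight of the active points in $\mathsf A\cup\mathsf C$, minus $(q_{\mathsf A}+q_{\mathsf C})/2$, up to $O(g_t)$. If $|\xi|>2|w_2|$, the one active point of $\mathsf A$ has label $\sgn w_1$. If $|\xi|<2|w_2|$, both points of $\mathsf A$ are active when $w_2>0$, and neither is when $w_2<0$. At equality, one of these two descriptions applies. The same holds for $\mathsf C$ with threshold $|w_2|$. Writing $\xi_{t+1}-\xi_t=\eta\nu_t/(p\sqrt m)$ and using \eqref{eq:bal1}, we obtain
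\begin{equation}\label{eq:drift}
\begin{aligned}
|\nu_t|&=O(g_t)&&\text{if }|\xi_t|>2|w_2|,\\
\nu_t&\ge-O(g_t)&&\text{if }|\xi_t|>|w_2|,\\
\nu_t&\ge(q_{\mathsf A}-q_{\mathsf C})/2-O(g_t)&&\text{if }|\xi_t|<2|w_2|.
\end{aligned}
\end{equation}
By \eqref{eq:small}, the $O(g_t)$ terms move $\xi$ by $O(\gamma)$ in total. A single step moves it by $O(\gamma^2)$. Both amounts are $o(\sqrt\gamma)$. Consequently, for all $t\le T$:
\begin{enumerate}
\item[(a)] if $|\xi_0|>2|z_2|$, then $|\xi_t-\xi_0|=O(\gamma)$, and the unit does not change $J_1$ or $J_2$;
\item[(b)] if $|z_2|<|\xi_0|<2|z_2|$, then $\xi_t\ge\xi_0-O(\gamma)$;
\item[(c)] if $|\xi_0|<|z_2|$, then $\xi_t\ge-|z_2|-O(\gamma)$.
\end{enumerate}
For (a), and for (b) with $\xi_0>0$, use induction on $t$. For (b) with $\xi_0<0$, and for (c), apply the second line of \eqref{eq:drift} after the last time at which $\xi\ge\xi_0$, respectively $\xi\ge-|w_2|$.

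Given $z_2$, the variable $\xi_0$ has density $p\varphi(p\xi)$. So for any fixed $\Phi$ with $|\Phi(\xi,z_2)|\le4|z_2|\one[|\xi|\le2|z_2|]$,
\begin{equation}\label{eq:lln}
\frac p{\sqrt m}\sum_{\text{units}}\Phi(\xi_0,z_2)\longrightarrow K\varphi(0)\,\E\int\Phi(\xi,z_2)\,d\xi
\end{equation}
in probability, the variance being $O(p^2)$. Take $\Phi=(2|z_2|-\xi)\one[|\xi|<2|z_2|]$. By (a), for all $t\le T$,
\begin{equation}\label{eq:Jup}
J_2\le8\varphi(0)K+o(1)\le3.5K.
\end{equation}

\emph{Step 4: the slab empties by time $t_1$.} Each step increases $\gamma u_3$ by at most $\eta\gamma^2(q_{\mathsf B}+q_{\mathsf D})$. Hence $\gamma u_3\le1+o(1)$ for $t\le t_1$. At such a time, \eqref{eq:sums} and \eqref{eq:Jup} give $\Sigma_{\mathsf A}\le0$ if $u_1\le-4K$, and $\Sigma_{\mathsf B}\le5$ otherwise. Some point of $\mathsf A\cup\mathsf B$ thus has $y_if_i(W_t)\le2$, and it has $n_i/n\ge1/12$. So for an absolute constant $c_0>0$,
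\begin{equation}\label{eq:early}
R_t\ge q_{\mathsf A}+q_{\mathsf B}\ge c_0\qquad\text{for }t\le t_1.
\end{equation}
By \eqref{eq:bal2}, $c_0\le5K(q_{\mathsf A}+q_{\mathsf C})+O(g_t)$. For large $K$, this gives $q_{\mathsf A}-q_{\mathsf C}\ge c_0/(6K)-O(g_t)$.

Consider a unit of type (c) with $|z_2|\le3$. If it satisfied $|\xi_t|<2|w_2|$ for all $t\le t_1$, the last line of \eqref{eq:drift} would increase $\xi$ by at least $c_0K/12-o(1)>10$, which is impossible. By (c), it can leave this region only on the positive side. From then on, the second line of \eqref{eq:drift} keeps $\xi_t\ge2|z_2|-O(\gamma)\ge|z_2|$.

Combine this with (a)--(c). Apply \eqref{eq:lln} to the function supported on $|\xi|<|z_2|$ that equals $|z_2|-\xi$ for $|z_2|\le3$, and $-|z_2|-\xi$ otherwise. Since $\E[z_2^2\one[|z_2|>3]]<0.03$, we get, for $k=1,2$ and $t_1\le t\le T$,
\begin{equation}\label{eq:Jlow}
J_k\ge2\varphi(0)K\big(1-2\,\E[z_2^2\one[|z_2|>3]]\big)-o(1)\ge K/2.
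\end{equation}

\emph{Step 5: the linear part grows slowly.} Suppose $t_1\le t\le T$ and $\gamma u_3\ge K/8$. We claim that, for large $K$,
\begin{equation}\label{eq:slow}
q_{\mathsf B}+q_{\mathsf D}\le2/K+O(g_t).
\end{equation}
If $u_1\le K/16$, then $\Sigma_{\mathsf B},\Sigma_{\mathsf D}\ge K/8$. Each of the two groups then has a point of weight at most $e^{-K/64}$, and Step 2 gives $q_{\mathsf B}+q_{\mathsf D}\le8e^{-K/64}+O(g_t)$.

If $u_1>K/16$, then $\Sigma_{\mathsf A}\ge K/2$ by \eqref{eq:Jlow}, so some point of $\mathsf A$ has weight at most $e^{-K/8}$. By \eqref{eq:bal1}, $q_{\mathsf A}\le2e^{-K/8}+q_{\mathsf C}+O(g_t)$. By \eqref{eq:bal2}, $q_{\mathsf B}+q_{\mathsf D}\le8Ke^{-K/8}+8/(5K)+O(g_t)$. This proves \eqref{eq:slow}.

Sum \eqref{eq:slow} after the last time at which $\gamma u_3<K/8$, and use \eqref{eq:small}. This gives $\gamma u_3\le K/8+K/10+o(1)$ for all $t\le T$. For $t_1\le t\le T$, it follows from \eqref{eq:sums} and \eqref{eq:Jlow} that
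\[
2\Sigma_{\mathsf C}+\Sigma_{\mathsf D}=2\gamma u_3-2J_1+o(1)\le-K/2.
\]
The left side combines values $y_if(\hat x_i;W_t)$ with nonnegative coefficients that sum to $8$. Some normalized input therefore has $y_if_i(W_t)\le-K/32$, and $R_t\ge K/(32n)>1/(400K)$. For $t<t_1$, the same bound follows from \eqref{eq:early}.
\end{proof}

\end{document}
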